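# Local Computation of the Least-Coarse Transformation from Probability to Spohnian Disbelief

Claude

*Autonomous unpublished manuscript*

## Abstract

Giang and Shenoy constructed a least-coarse ordinally congruent transformation from probability to Spohnian disbelief. Their construction runs through all possible worlds, so its cost is exponential in the number of variables. We show that the same transformation can be computed exactly by local computation, with two numbers per disbelief level. This takes polynomial time for Bayesian and Markov networks of bounded treewidth. Unless FPT = W[1], no recursively enumerable class of graphs of unbounded treewidth admits a polynomial algorithm. We also determine asymptotically how many levels congruence permits. If changing one variable changes probability by a factor of at most $K$, the maximum is $(1+o(1))(\ln K)^2/(2\ln 2)$, whatever the number of variables. The algorithm and the count of levels extend to transformations that tolerate bounded reversals of the probability order.

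## 1 Introduction

In Spohn's theory [18], a disbelief function on a finite set $\Omega$ of worlds is a map $\delta:\Omega\to\{0,1,2,\ldots\}$ with minimum $0$. It extends to nonempty propositions by $\delta(A)=\min_{\omega\in A}\delta(\omega)$. Its distinct values are its *levels*, and it is *vacuous* if it has only one. Giang and Shenoy [7] call $\delta$ *congruent* with a probability $p$ if $p(A)\ge p(B)$ always implies $\delta(A)\le\delta(B)$. Their transformation $T$ sorts the worlds by decreasing probability and starts a new level after each world that outweighs all later worlds together. Their main theorem states that $T$ is congruent and that no congruent transformation has more levels.

The expert systems that motivate $T$ specify $p$ as a product of small tables over $m$ variables, and then there are at least $2^m$ worlds to sort. One can instead convert the tables separately, as with the $\epsilon$-rule of Darwiche and Goldszmidt [3]. But no rule of that kind reproduces $T$.

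**Example:** Four components fail independently, each with probability $1/7$. A weight below is a probability multiplied by $7^4$.

| Faults | Worlds | Weight of each | Total weight of lighter worlds | $T(p)$ |
|---|---|---|---|---|
| 0 | 1 | 1296 | 1105 | 0 |
| 1 | 4 | 216 | 241 | 1 |
| 2 | 6 | 36 | 25 | 1 |
| 3 | 4 | 6 | 1 | 2 |
| 4 | 1 | 1 | 0 | 3 |

Suppose a congruent $\delta$ is a sum of one term per component. Equally probable worlds have equal degrees, so $\delta$ is $c$ times the number of faults. If $c>0$, then "only the first component fails" is less disbelieved than "at least two fail", although $216<241$. Thus $\delta$ is vacuous, whereas $T(p)$ has four levels.

The condition behind $T$ has been studied under several names. It appears in the big-stepped probabilities of Snow [17] and of Benferhat, Dubois and Prade [1]. For positive $p$, the sets $\{\omega\mid T(p)(\omega)\le i\}$ are Leitgeb's stable sets [11], which Raidl and Skovgaard-Olsen [15] relate to ranking theory. More recently, Mierzewski [14] characterized the revision operators that stable sets induce, and Flaminio et al. [5] related them to deductively closed Lockean beliefs. Makinson [12] drew attention to their scarcity. To our knowledge, the existing procedures for finding these sets enumerate worlds. Efficient enumeration in order of probability [19] does not remove the difficulty, because one level can contain exponentially many worlds.

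For a given $p$, the number of levels of $T(p)$ cannot be exceeded. We strengthen the theorem of [7] in two other respects. Theorem 1 determines asymptotically the largest number of levels in terms of the sensitivity of $p$ to a single variable. Theorem 2, our main result, replaces the enumeration by exact local computation, which reduces the time from exponential to polynomial for bounded treewidth. Theorem 3 shows that this condition on treewidth is necessary.

We use local computation in the sense of Shenoy and Shafer [16], in its semiring form [10]. Propagating the whole distribution of world weights is known as density propagation [4], but its messages can be exponentially long. Shortening such distributions by rounding is familiar from approximate counting [20]. Our contribution here is a way of shortening them that introduces no error in $T$.

## 2 From Probability to Spohnian Disbelief

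We work with a weight function $w:\Omega\to[0,\infty)$, not identically zero, and put $w(A)=\sum_{\omega\in A}w(\omega)$ and $p=w/w(\Omega)$. Fix a tolerance $\lambda\ge1$ and let $\gamma=\ln(1+1/\lambda)$.

**Definition 1 (Congruence with tolerance)** *A disbelief function $\delta$ is $\lambda$-congruent with $w$ if*

*(i) $w(\omega)\ge w(\omega')$ implies $\delta(\omega)\le\delta(\omega')$, and*

*(ii) $\delta(A)<\delta(B)$ implies $w(B)<\lambda w(A)$.*

For $\lambda=1$, clause (ii) is the congruence of [7] and implies clause (i). Larger values allow reversals by a factor less than $\lambda$.

**Definition 2 (Thresholds)** *Let $F(s)=w(\{\omega\mid w(\omega)<s\})$. A threshold is a positive value $t$ of $w$ with $F(t)<\lambda t$. Define $T_\lambda(p)(\omega)$ to be the number of thresholds greater than $w(\omega)$.*

The least positive weight is always a threshold. There is one level for each threshold, and one more if some weight is zero. For $\lambda=1$, a world outweighs all later worlds in the sorted order exactly when its weight is a threshold and it is the last world of that weight. Hence $T_1=T$.

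For $\lambda=1$, the next lemma is the theorem of [7] in the form suggested by the nesting of stable sets [11].

**Lemma 1** *$T_\lambda(p)$ is $\lambda$-congruent. Every $\lambda$-congruent disbelief function is obtained from it by merging consecutive levels and relabeling them in increasing order.*

**Proof:** If $T_\lambda(p)(A)<T_\lambda(p)(B)$, some threshold $t$ satisfies $\max_A w\ge t>\max_B w$. Then $w(B)\le F(t)<\lambda t\le\lambda w(A)$. Clause (i) is immediate.

Now let $\delta$ be $\lambda$-congruent and $\delta(\omega)<\delta(\omega')$. Let $v$ be a lightest world of $H=\{u\mid\delta(u)\le\delta(\omega)\}$, and put $t=w(v)$. By (i), $\Omega\setminus H$ consists exactly of the worlds lighter than $t$. Applying (ii) to $\{v\}$ and $\Omega\setminus H$ gives $F(t)<\lambda t$. So $t$ is a threshold with $w(\omega')<t\le w(\omega)$, and $T_\lambda(p)(\omega)<T_\lambda(p)(\omega')$. ∎

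**Lemma 2** *An interval $[a,a']$ with $0<a\le a'$ contains at most $2+\gamma^{-1}\ln(\lambda a'/a)$ thresholds.*

**Proof:** Let them be $u_1<\cdots<u_r$, where we may assume $r\ge2$. We have $F(u_2)\ge a$ and $F(u_{i+1})\ge F(u_i)+u_i>e^\gamma F(u_i)$. Therefore $ae^{\gamma(r-2)}\le F(u_r)<\lambda a'$. ∎

From now on, $\Omega$ is the product of the finite domains of $m$ variables. The bound in Lemma 2 typically grows linearly with $m$. For positive distributions, this dependence can be removed.

**Definition 3 (Sensitivity)** *A strictly positive $w$ has sensitivity at most $K$ if $w(\omega)\le Kw(\omega')$ whenever $\omega,\omega'$ differ in one variable. Let $\Lambda_\lambda(K)$ be the supremum of the number of levels of a $\lambda$-congruent disbelief function, taken over all such $w$, all $m$ and all finite domains.*

**Theorem 1** *For fixed $\lambda\ge1$, as $K\to\infty$,*

$$\Lambda_\lambda(K)=\frac{(\ln K)^2}{2\ln(1+1/\lambda)}+O(\ln K\,\ln\ln K).$$

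*In particular, the nondecreasing function $\Lambda_\lambda$ is finite everywhere.*

**Proof:** By Lemma 1, it suffices to count thresholds. Put $\kappa=\ln K$ and take $K$ large. Implied constants depend only on $\lambda$. Stirling's formula and $\int_0^1[-x\ln x-(1-x)\ln(1-x)]\,dx=1/2$ give

$$\sum_{i=0}^n\ln\binom ni=\frac{n^2}{2}+O(n\ln(n+2)).\tag{1}$$

*Upper bound.* Scale $w$ so that a lightest world $x$ has weight $1$. Let a heaviest world $y$ have weight $K^h$, and put $J=\lfloor h\rfloor$. We first show that, for $0\le i\le J$,

$$K^i\in[s,sK)\quad\Longrightarrow\quad |\{\omega\mid w(\omega)\in[s,sK)\}|\ge\binom Ji.\tag{2}$$

The worlds $x,y$ differ in at least $J$ variables. Fix a set $I$ of $J$ of these. For $S\subseteq I$ of size $i$, let $x_S$ agree with $y$ on $S$ and with $x$ elsewhere. Let $y_S$ agree with $x$ on $I\setminus S$ and with $y$ elsewhere. Then

$$w(x_S)\le K^i\le K^{h-(J-i)}\le w(y_S).$$

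Walk from $x_S$ to $y_S$, changing one variable outside $I$ at a time. The first world of weight at least $s$ has weight less than $sK$. Different sets $S$ give different values on $I$, which proves (2).

For $1\le j\le J$, put $b_j=\min\{\binom J{j-1},\binom Jj\}$. We claim that $(K^{j-1},K^j]$ contains no threshold if $b_j\ge\lambda K$, and otherwise contains at most

$$\gamma^{-1}\ln(\lambda K/b_j)+O(\ln\kappa)\tag{3}$$

thresholds. Let $t$ be the least threshold in this interval, if there is one, and write $b=b_j$. For every $s\in[t/K,t]$, the interval $[s,sK)$ contains $K^{j-1}$ or $K^j$. By (2), it contains the weights of at least $b$ worlds. Taking $s=t/K$ gives $\lambda t>F(t)\ge bt/K$, so $b<\lambda K$.

It remains to bound the number of thresholds in $[t,Kt]$ by (3). Put $c=\lceil\log_2K\rceil$. If $b<4\lambda c$, Lemma 2 suffices. Otherwise take $s=2\lambda t/b$, which lies in $[t/K,t]$. Fewer than $\lambda t/s=b/2$ worlds have weight in $[s,t)$, so more than $b/2$ have weight in $[t,sK)$. Cover $[t,sK)$ by at most $c$ intervals of ratio $2$. One of them, $[a,2a)$ with $t\le a<sK$, contains the weights of at least $b/(2c)$ worlds.

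Put $a'=ab/(2\lambda c)$. Then $2a\le a'\le Kt$ and $F(2a)\ge\lambda a'$, so $[2a,a']$ contains no threshold. Since $a'/(2a)=b/(4\lambda c)$, applying Lemma 2 to $[t,2a]$ and $[a',Kt]$ gives (3).

We now sum over $j$. The numbers $b_1,\ldots,b_J$ are the coefficients $\binom Ji$ with one central coefficient omitted. Let $P=\{i\mid 0\le i\le J,\ \binom Ji<\lambda K\}$ and $n=|P|-1$. Either $n=J$, or $n<J$ and $P$ consists of the first $(n+1)/2$ and the last $(n+1)/2$ indices. In both cases the coefficients indexed by $P$ dominate $\binom n0,\ldots,\binom nn$ term by term. In particular $2^n<(n+1)\lambda K$, so $n=O(\kappa)$.

The threshold $1$ and the thresholds above $K^J$ number $O(\kappa)$ by Lemma 2. By (1) and (3), the total is at most

$$\frac1\gamma\sum_{i=0}^n\Big(\kappa-\ln\binom ni\Big)+O(\kappa\ln\kappa)=\frac{n\kappa-n^2/2}{\gamma}+O(\kappa\ln\kappa).$$

The upper bound follows from $n\kappa-n^2/2\le\kappa^2/2$.

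*Lower bound.* Put $n=\lfloor\kappa\rfloor$ and $V=n\lceil\kappa/\gamma+1\rceil$. A world is a pair $(x,v)$, where $x\subseteq\{1,\ldots,n\}$ records $n$ binary variables and $v$ is one variable with $V$ values. For $1\le j\le n$, define

$$A_j=3nV\binom njK^{j-1},\qquad s_{j,i}=A_je^{\gamma i}/\lambda,$$

retaining those integers $i\ge0$ for which $s_{j,i}<K^j$. For large $K$ we have $s_{j,i}>K^{j-1}$, so at most $V$ pairs $(j,i)$ are retained. Give each its own value $v$, and for that value put

$$w(x,v)=\begin{cases}s_{j,i}&\text{if }x=\{1,\ldots,j\},\\ K^{|x|-1}&\text{if }x\supsetneq\{1,\ldots,j\},\\ K^{|x|}&\text{otherwise.}\end{cases}$$

For unused values $v$, put $w(x,v)=K^{|x|}$. In all cases $w(x,v)=K^{|x|-\eta(x,v)}$, where $\eta$ takes values in $[0,1]$ and is nondecreasing in $x$. Hence the sensitivity is at most $K$.

A world of weight at most $K^{j-1}$ has $|x|\le j$. Successive terms $\binom nrK^r$ grow by a factor of at least $K/n\ge2$. These worlds therefore have total weight at most

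$$V\binom njK^{j-1}+V\sum_{r<j}\binom nrK^r\le(1+2n)V\binom njK^{j-1}<A_j.$$

The only weights strictly between $K^{j-1}$ and $K^j$ are the $s_{j,i}$, each occurring once. Thus

$$F(s_{j,i})<A_j+\sum_{r<i}s_{j,r}=A_je^{\gamma i}=\lambda s_{j,i},$$

and every retained $s_{j,i}$ is a threshold. By (1), their number is at least

$$\frac1\gamma\sum_{j=1}^n\Big(\kappa-\ln\binom nj-\ln(3nV)\Big)=\frac{\kappa^2}{2\gamma}-O(\kappa\ln\kappa).\qquad∎$$

## 3 From Probability Networks to Spohnian Disbelief

A *network* specifies $w=f_1\cdots f_q$ by explicit tables of nonnegative rationals, written in binary. We assume that every variable occurs in some table and has at most $d$ values. The graph of the network joins variables that share a table. For a Bayesian network, this is the moral graph. An elimination order has *width* $k$ if at most $k+1$ variables occur in the tables combined at any step. The least possible width is the treewidth of the graph.

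One might hope to find the thresholds by evaluating $F$ at trial points. However, evaluating $F$ is NP-hard even for independent binary variables. If their tables are $(1,a_i)$ with positive integers $a_i$, then $F(b+1)>F(b)$ exactly when some subset of the $a_i$ has product equal to the integer $b$. Deciding this is the NP-complete Subset Product problem [6]. We shall compute only the truncation $\min\{F(s),\lambda s\}$.

**Definition 4 (Lists)** *A list is a finite set of pairs $(x,\mu)$ with distinct positions $x>0$ and masses $\mu\ge x$. The sum $X+Y$ collects the pairs of both lists. The product $XY$ collects the pairs $(xy,\mu\nu)$ for $(x,\mu)\in X$ and $(y,\nu)\in Y$. In both operations, masses at equal positions are added.*

Lists form a commutative semiring. Put $\langle a\rangle=\{(a,a)\}$ for $a>0$ and $\langle0\rangle=\emptyset$, so that $\langle ab\rangle=\langle a\rangle\langle b\rangle$. For a list $X$, define

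$$F_X(s)=\sum_{(x,\mu)\in X,\ x<s}\mu,\qquad \Phi_X(s)=\min\{F_X(s),\lambda s\}.$$

A threshold of $X$ is a position $t$ with $F_X(t)<\lambda t$. The list $X_w=\sum_\omega\langle w(\omega)\rangle$ has the same thresholds as $w$.

**Definition 5 (Reduction)** *The list $\rho(X)$ is obtained by moving the mass at every position that is not a threshold to the nearest threshold below it.*

Reduction takes one pass through a sorted list. The list $\rho(X_w)$ records the least weight and the total weight of each level of $T_\lambda(p)$ that has positive weight.

**Lemma 3** *For all lists $X,Y$,*

*(a) $\Phi_{\rho(X)}=\Phi_X$;*

*(b) $\rho(X)=\rho(Y)$ if and only if $\Phi_X=\Phi_Y$;*

*(c) $\rho(X+Y)=\rho(\rho(X)+\rho(Y))$ and $\rho(XY)=\rho(\rho(X)\rho(Y))$.*

**Proof:** (a) Fix $s>0$ and let $b$ be the least position with $b\ge s$. If there is none, or if $b$ is a threshold, no mass moves across $s$. Otherwise

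$$F_{\rho(X)}(s)\ge F_X(s)=F_X(b)\ge\lambda b\ge\lambda s,$$

and both truncations equal $\lambda s$.

(b) One direction follows from (a). For the other, $t$ is a threshold exactly when $\Phi_X(t)<\lambda t$ and $\lim_{s\downarrow t}\Phi_X(s)>\Phi_X(t)$. So $\Phi_X$ determines the thresholds $t_1<\cdots<t_\ell$. The mass of $\rho(X)$ at $t_i$ is $\Phi_X(t_{i+1})-\Phi_X(t_i)$, where the limit at infinity is used for $i=\ell$.

(c) Clearly

$$\Phi_{X+Y}(s)=\min\{\lambda s,\ \Phi_X(s)+\Phi_Y(s)\}.\tag{4}$$

For the product, $F_{XY}(s)=\sum_{(y,\nu)\in Y}\nu F_X(s/y)$. We claim that

$$\Phi_{XY}(s)=\min\Big\{\lambda s,\ \sum_{(y,\nu)\in Y}\nu\,\Phi_X(s/y)\Big\}.\tag{5}$$

If truncation changes none of the values $F_X(s/y)$, this is immediate. If it changes one, the corresponding term in (5) is $\nu\lambda s/y\ge\lambda s$, because $\nu\ge y$. Both sides then equal $\lambda s$.

By (a), (4) and (5), replacing $X$ by $\rho(X)$ changes neither $\Phi_{X+Y}$ nor $\Phi_{XY}$. By symmetry, we may then replace $Y$ by $\rho(Y)$. Now apply (b). ∎

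Consequently, reduced lists form a commutative semiring under $X\oplus Y=\rho(X+Y)$ and $X\otimes Y=\rho(XY)$, and $\rho$ is a homomorphism onto it.

**Definition 6 (Local transformation)**

Input: A network, an elimination order and a rational $\lambda\ge1$.

Output: A list $(t_1,\mu_1),\ldots,(t_\ell,\mu_\ell)$, sorted by position.

```
replace every table entry a by <a>
for each variable U, in the given order
    combine the tables containing U, using ⊗
    sum U out of the result, using ⊕
    replace those tables by the new table
end
return the ⊗-product of the remaining variable-free tables
```

Let $R_f$ be the ratio of the largest entry of $f$ to its least positive entry. Put $R=\prod_fR_f$, and let $K$ be the maximum over variables $U$ of the product of $R_f$ over the tables containing $U$. Define

$$L=2+\gamma^{-1}\ln(\lambda R).$$

If all entries are positive, replace $L$ by the smaller of this number and $\Lambda_\lambda(K)$.

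**Theorem 2** *Suppose the elimination order has width $k$.*

*(a) The algorithm returns $\rho(X_w)$. The least-coarse $\lambda$-congruent disbelief function is therefore given, for nonempty $A$, by*

$$T_\lambda(p)(A)=\big|\{i\mid t_i>\max\nolimits_A w\}\big|.$$

*For $\lambda=1$ and $Z=\sum_i\mu_i$, we also have*

$$T(p)(A)=\big|\{i\mid t_i/Z>p(A)\}\big|.\tag{6}$$

*(b) The algorithm uses $O\big((m+q)d^{k+1}L^2\log(2L)\big)$ arithmetic operations and comparisons. Its bit complexity is polynomial in the input length, $\lambda$ and $d^k$.*

**Proof:**

*Correctness.* With the unreduced operations, distributivity shows that elimination returns

$$\sum_\omega\prod_f\langle f(\omega)\rangle=X_w.$$

The initial entries are reduced. By Lemma 3(c) and induction, each entry in the actual run is the reduction of the corresponding entry in the unreduced run. So the output is $\rho(X_w)$, and Lemma 1 applies.

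For $\lambda=1$, if $\max_Aw<t_i$ then $w(A)\le F(t_i)<t_i$. Conversely, $w(A)<t_i$ implies $\max_A w<t_i$. Since $Z=w(\Omega)$, equation (6) follows.

*Length of the lists.* At any stage, different tables derive from disjoint sets of original tables, and all original tables containing an eliminated variable belong to the same set. Hence every intermediate entry of the unreduced run is $X_{w'}$, where $w'$ is a product of distinct original tables restricted to a product of subsets of the domains. Here eliminated variables range freely, the current variable ranges over the values being summed, and the other variables are fixed.

The positive values of $w'$ lie within a factor $R$ of each other. If the tables are positive, $w'$ also has sensitivity at most $K$. By Lemmas 1 and 2 and Definition 3, every reduced list in the run has at most $L$ pairs.

*Cost.* Each of the $q$ original and $m$ generated tables is used in a combination once. There are thus $O((m+q)d^{k+1})$ semiring operations. Each forms, sorts and scans $O(L^2)$ pairs.

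A position in a reduced list is a product of entries from distinct tables, and a mass is a sum of at most $|\Omega|$ such products. The product of all input denominators is a common denominator for these numbers. Each number is at most $|\Omega|\prod_f\max(1,\max f)$, so all have polynomial length. Finally, $\ln R$ is at most linear in the input length, and $1/\gamma\le2\lambda$. ∎

For bounded treewidth, an optimal order can be found in linear time [2], so $T$ is computable in polynomial time. Zero entries are allowed. For positive tables and fixed $\lambda$, Theorem 1 says more: the operation count exceeds that of ordinary variable elimination by a factor that is polylogarithmic in $K$ and independent of $m$.

Equation (6) can be used like the $\epsilon$-rule, with cut points $t_i/Z$ in place of the powers of $\epsilon$. Revision is also covered. Observing values of variables restricts their domains, so for such evidence $E$ with $p(E)>0$ the algorithm computes $T_\lambda(p(\cdot\mid E))$ within the same bounds.

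**Example:** In the example of Section 1, each component contributes the list $(1,1),(6,6)$. With $\lambda=1$, successive products give the following.

| Components | Reduced list |
|---|---|
| 2 | $(1,1),(6,12),(36,36)$ |
| 3 | $(1,1),(6,18),(36,108),(216,216)$ |
| 4 | $(1,1),(6,24),(36,1080),(1296,1296)$ |
| 5 | $(1,1),(6,30),(36,16776)$ |

The last row is exact, although it is computed from a list that has lost the position $216$.

For positive $p$ and $1/2\le r<1$, a nonempty set $H$ is $r$-stable in Leitgeb's sense exactly when $\min_Hp>\frac r{1-r}\,p(\Omega\setminus H)$ [11]. The least weight $t$ in such a set is a threshold for $\lambda=1$, and $H=\{\omega\mid w(\omega)\ge t\}$. We obtain the following.

**Corollary 1** *For positive $p$, one run with $\lambda=1$ gives all nonempty $r$-stable sets for all $r\in[1/2,1)$. They are the sets $\{\omega\mid w(\omega)\ge t_i\}$ with $t_i>\frac r{1-r}\sum_{j<i}\mu_j$.*

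No further information can be discarded from a reduced list if thresholds are to be recovered after further sums.

**Lemma 4** *If $\rho(X)\ne\rho(Y)$, there is a list $W=\sum_i\langle a_i\rangle$ such that $X+W$ and $Y+W$ have different thresholds.*

**Proof:** By Lemma 3(b), we may assume $\Phi_X(s)<\Phi_Y(s)$ for some $s$. Then $F_X(s)=\Phi_X(s)$. Let $W$ consist of one world of weight $s$, together with worlds lighter than $s$ of total weight $\lambda s-\Phi_Y(s)$. We have $F_{X+W}(s)<\lambda s\le F_{Y+W}(s)$, so $s$ is a threshold of $X+W$ only. ∎

## 4 Transformations and Network Structure

A disbelief function retains little of a probability distribution, so it might be easy to compute even on graphs where probabilistic inference is hard. We show that it is not. In this section $\lambda=1$.

We use two results on binary constraint satisfaction with unrestricted finite domains. Let $\mathcal G$ be a recursively enumerable class of graphs of unbounded treewidth, and consider instances of length $N$ whose constraint graph $G$ lies in $\mathcal G$. Their satisfiability cannot be decided in polynomial time unless FPT = W[1], by Grohe, Schwentick and Segoufin [9] and Grohe [8]. By Marx [13], it cannot be decided in time $f(G)N^{o(k/\log k)}$, for any function $f$ and with $k$ the treewidth of $G$, unless the Exponential Time Hypothesis fails.

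**Theorem 3** *Let $\mathcal G$ be a recursively enumerable class of graphs, and assume FPT $\ne$ W[1]. The thresholds of $T$ are computable in polynomial time for all networks with graph in $\mathcal G$ if and only if $\mathcal G$ has bounded treewidth.*

*For unbounded treewidth, the lower bound holds already for positive tables and for deciding whether any nonvacuous congruent disbelief function exists. Under the Exponential Time Hypothesis, this question cannot be decided in time $f(G)N^{o(k/\log k)}$.*

**Proof:** Theorem 2 gives the algorithm. For the lower bounds, take a constraint instance with graph $G\in\mathcal G$, $m$ variables, domain $D$, and one constraint on each of $e\ge1$ edges. Let $I_j$ keep the first $j$ constraints and make the others trivial. Since $I_0$ is satisfiable, it suffices to decide $I_j$ under the assumption that $I_{j-1}$ is satisfiable.

Let $U$ be an endpoint of the $j$th edge. Let $B$ be the least power of $2$ exceeding $3|D|^m$, and put $H=e\log_2B$. Add values $*_0,\ldots,*_{H+1}$ to the domain of $U$. Give $U$ the table

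$$g(a)=1\quad(a\in D),\qquad g(*_i)=2^{-\min(i,H)}/B.$$

The table of an edge equals $1/B$ when both values lie in $D$ and violate its constraint in $I_j$, and equals $1$ otherwise. This network is positive, has graph $G$, and has polynomial size. All weights are powers of $2$. The solutions of $I_j$ have weight $1$, and all other worlds have weight at most $1/B$.

A world with $U=*_i$ has weight $g(*_i)z$, where $z\in[2^{-H},1]$ depends only on the other variables. The value $z=1$ occurs because $I_{j-1}$ is satisfiable. Let $z_0$ be the least value of $z$, and put $\tau=z_02^{-H}/B$. Then $\tau$ is the least weight of any world, and it occurs at least twice. The choices $z=z_0$ and $z=1$ together produce every power of $2$ from $\tau$ to $1/B$. Thus every weight $t$ with $\tau<t\le1/B$ satisfies

$$F(t)\ge\tau+(\tau+2\tau+\cdots+t/2)=t,$$

and is not a threshold. On the other hand,

$$F(1)\le\frac{|D|^m+2|D|^{m-1}}{B}<1.$$

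So there is a threshold other than $\tau$ exactly when $I_j$ is satisfiable. By Lemma 1, this happens exactly when a nonvacuous congruent function exists. At most $e$ such tests decide the original instance, and the cited results apply. ∎

Theorem 2 concerns the joint distribution of all variables of the network. It does not extend to marginals unless P = NP, even for a tree with one hidden variable.

**Lemma 5** *It is NP-hard to decide whether $T(p)$ is nonvacuous when $p$ is the marginal on the leaves of a network whose graph is a star.*

**Proof:** Take a CNF formula with $c\ge1$ clauses, none a tautology. Add $c$ unused variables, making $m$ in all, and use the variables as leaves. The center takes values $0,\ldots,c$, with weight $1$ at $0$ and weight $2^m$ elsewhere. An edge table equals $0$ when the center has value $j\ge1$ and the value of the leaf satisfies clause $j$. Otherwise it equals $1$. The marginal weight of an assignment $x$ is $1+2^mv(x)$, where $v(x)$ counts violated clauses.

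If the formula is satisfiable, then $1$ and the next weight are both thresholds. Otherwise, every weight is at most $c$ times the least weight, which occurs at least $2^c$ times. The least weight is then the only threshold. ∎

## 5 Summary and Conclusion

The least-coarse congruent transformation can be computed without listing the worlds. The least weight and the total weight of each level can be propagated exactly through sums and products, and this information is also necessary. The resulting algorithm is polynomial for bounded treewidth. Under a standard complexity assumption, this is the exact boundary among recursively enumerable classes of graphs.

Theorem 1 bounds the size of the messages, and it also limits what congruence can express. At sensitivity $K$, adding variables cannot raise the number of levels beyond about $(\ln K)^2/(2\ln2)$. Tolerating reversals by a fixed factor $\lambda$ replaces $\ln2$ by $\ln(1+1/\lambda)$. We have not determined whether the dependence on $L$ in Theorem 2 can be made subquadratic.
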